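# How hard is it to simulate leaky integrate-and-fire networks exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks are formulated in continuous time but mostly run on digital machines. We determine the cost of simulating networks of leaky integrate-and-fire neurons with exponential synapses and spike inputs, measured against network size and spike count. For rational parameters and distinct membrane and synaptic time constants, deciding which of two neurons fires first is complete for $\mathrm P^{\mathrm{PosSLP}}$, the class of problems solvable in polynomial time with unit-cost arithmetic. Exact simulation of these networks therefore takes polynomial time if and only if $\mathrm{PosSLP}\in\mathrm P$, which is open. Hardness holds for every pair of time constants, already for feedforward networks in which all synapses have the same positive weight and every neuron fires once. We also show that hard initial states are exceptional. For recurrent networks without strong self-inhibition and over polynomial time horizons, one exponentially small random perturbation of the initial state makes the exact spike order computable in polynomial time with high probability.

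## 1 Introduction

The case for spiking neural networks (SNNs) rests on their sparse activity: energy is spent when a spike is sent, and information can be carried by the moment of sending. Digital hardware represents that moment with finitely many bits. Can a digital machine nevertheless reproduce a continuous-time network at a cost polynomial in its size and its number of spikes?

Fono, Boche, and Kutyniok (hereafter FBK) approach this question through *complexity blowup*, in which an easily computed input produces an output that is hard to compute. They construct a smooth, polynomial-time computable current for which the subthreshold solution of a leaky integrate-and-fire (LIF) neuron is $\#\mathrm P$-hard. Partly on this basis, they suggest that analog hardware may be needed to obtain the benefits of spiking computation.

That blowup comes from integrating a complicated current, and no spike takes part in it. In a network, the currents are explicit sums of exponentials triggered by spikes. FBK note that the blowup might then disappear, and Fono et al. (2026, Section 4.2.2) leave its characterization in this setting open.

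**Contributions** We characterize the blowup in networks, counting size and spikes as well as accuracy. The answer is governed by PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer.

First, spike timing performs unit-cost arithmetic. For any time constants, every problem in $\mathrm P^{\mathrm{PosSLP}}$ can be encoded in the wiring of a feedforward network with identical excitatory synapses and one spike per neuron (Theorem 4).

Second, this is the whole difficulty. For rational parameters and distinct membrane and synaptic time constants, arbitrary recurrent networks can be simulated exactly in polynomial time with a PosSLP oracle (Theorem 6).

Third, the difficulty requires a special initial state. For networks without strong self-inhibition, an exponentially small random initial perturbation allows ordinary polynomial-time simulation over polynomial horizons, with high probability (Theorem 8). No noise is added after time zero.

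## 2 Methods

**Continuous-time Model** We use the network model in equations (1) and (2) of FBK, normalized to resting potential $0$ and threshold $1$. Neuron $i\in\{1,\dots,N\}$ has time constants $\tau_{m,i},\tau_{s,i}>0$ and rates $\lambda_i=1/\tau_{m,i}$, $\mu_i=1/\tau_{s,i}$. Its potential and current obey

$$
u_i'=\lambda_i(I_i-u_i),\qquad I_i'=-\mu_iI_i+\sum_cW_{ic}S_c^{\rm in}(t)+\sum_jV_{ij}S_j(t). \tag{1}
$$

Here $S_c^{\rm in}$ and $S_j$ are sums of Dirac masses at the spike times of input channel $c$ and neuron $j$. Neuron $i$ fires at $t$ if $u_i(t-)=1$, and its potential is then reset to $0$. Simultaneous spikes add their weights. The state is $y=(u_i,I_i)_i\in\mathbb R^{2N}$. An initial state $y_0=y(0-)$ must have all $u_i<1$, and *rest* means $y_0=0$.

**Definition 1.** *An* instance $\mathcal N$ *consists of a network (1) and finitely many input spikes at nonnegative times. All parameters and input times are rational and written in binary. The length of this description is $|\mathcal N|$.*

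The following problem is the readout of a time-to-first-spike classifier.

**Definition 2.** *The problem* FIRST *takes an instance, two neurons $a,b$, and a budget $B$ in unary. The network starts at rest. The question is whether $a$ fires at one of the network's first $B$ firing times, strictly before any spike of $b$.*

**Discrete-time Model** The recurrent discrete-time networks of FBK (their Definition 1) update their state by affine maps and threshold tests. With rational parameters, the bit length of the state grows linearly in the number of steps, called the latency. They can therefore be evaluated exactly in time polynomial in their description length and latency.

**Complexity Theory**

**Definition 3.** *A* straight-line program *starts from $v_0=1$ and obtains each of $v_1,\dots,v_s$ as the sum, difference, or product of two earlier values.* PosSLP *asks whether $v_s>0$.*

A machine with a PosSLP oracle can store a rational number as two programs, one for its numerator and one for its denominator. It can thus carry out polynomially many exact arithmetic operations and comparisons, however long the numbers become. Conversely, such arithmetic decides PosSLP.

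The class $\mathrm P^{\mathrm{PosSLP}}$ contains the sum-of-square-roots problem and lies in the counting hierarchy (Allender et al. 2009; see Meiburg 2026 for improved bounds). Under a constructive form of the radical conjecture, $\mathrm{PosSLP}\in\mathrm{BPP}$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Bürgisser and Jindal 2024).

As in FBK, a real vector is presented to a Turing machine by an oracle that returns dyadic approximations of any requested accuracy.

## 3 Results

**Arithmetic from Spike Timing** In our first result, only the wiring depends on the problem being solved.

**Theorem 4.** *Fix any $\tau_m,\tau_s>0$, common to all neurons. There are rational $w,\delta>0$ with the following property. For every language $L\in\mathrm P^{\mathrm{PosSLP}}$, a polynomial-time algorithm maps each word $x$ to a layered feedforward network with designated neurons $a,b$ such that:*

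1. *Every neuron has exactly two incoming synapses, and every synapse has weight $w/2$.*
2. *There are four input spikes, two at time $0$ and two at time $\delta$.*
3. *Starting from rest, every neuron fires exactly once.*
4. *If $x\in L$, then $a$ fires strictly before $b$. Otherwise $b$ fires strictly before $a$.*

**Remark 5.** The two output spikes are doubly exponentially close, but their order can have a large effect. With two more neurons and one inhibitory synapse, it decides whether a designated neuron fires at all. Predicting spike counts is therefore hard as well.

**Exact Simulation** The matching upper bound includes simultaneous spikes and potentials that only touch the threshold.

**Theorem 6.** *Consider instances with $\tau_{m,i}\ne\tau_{s,i}$ for every $i$, started at rest. With a PosSLP oracle, one can compute in time polynomial in $|\mathcal N|+B+n$:*

- *the exact set of neurons firing at each of the first $B$ firing times, or at all firing times if there are fewer;*
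- *each of these times up to error $2^{-n}$.*

**Corollary 7.** *For instances with $\tau_{m,i}\neq\tau_{s,i}$ for every $i$,* FIRST *is $\mathrm P^{\mathrm{PosSLP}}$-complete under polynomial-time many-one reductions. The simulation in Theorem 6 is possible in polynomial time without the oracle if and only if $\mathrm{PosSLP}\in\mathrm P$.*

This follows directly from Theorems 4 and 6. In particular, unless $\mathrm{PosSLP}\in\mathrm P$, no polynomial-time procedure converts continuous-time networks into discrete-time networks with rational parameters, polynomial latency, and the same decision. This remains true if the procedure may change the architecture and all weights.

**No Blowup from Generic Initial States** We now measure time in units of the smallest time constant, or in smaller units.

**Theorem 8.** *There is an algorithm with the following property. Let $\mathcal N$ be an instance with all time constants at least $1$ and with $V_{ii}\ge-1$ for every $i$. Let $B,T,R$ be positive integers. Draw the initial state $y_0$ from a density that is bounded by $2^R$ and supported in $[-2^R,2^R]^{2N}$.*

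*With probability at least $1-2^{-R}$, the following holds for all $n$. Given $\mathcal N,B,T,R,n$ and an oracle for $y_0$, the algorithm outputs the exact order of the first $B$ spikes in $[0,T]$, or of all of them if there are fewer, and their times up to error $2^{-n}$. Its running time is polynomial in $|\mathcal N|+B+T+R+n$.*

Equal time constants are allowed here, and the weights between different neurons are arbitrary. The uniform distribution on $[-2^{-k},2^{-k}]^{2N}$ is covered by any $R\ge2Nk$. The algorithm computes the actual run from the perturbed state, which may differ from the run from rest.

**Corollary 9.** *For instances as in Theorem 8:*

1. *Fix an instance. For Lebesgue-almost every $y_0$, some machine with an oracle for $y_0$ computes the output of Theorem 8 for all $B,T,n$ in time polynomial in $B+T+n$.*
2. *Suppose that polynomial-time constructible instances decide a language by which of two neurons fires first, using polynomially many spikes and polynomial time. If they are correct with probability at least $3/4$ when $y_0$ is uniform on $[-2^{-k},2^{-k}]^{2N}$, where $k\geq1$ is a polynomial in the word length, then the language is in* BPP.

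## 4 Discussion

**Related work** The blowup results of FBK and Fono et al. (2026) derive from the hardness of integration (Friedman 1984). They concern a fixed system at increasing accuracy, whereas our hardness result concerns one output bit of a growing network.

Maass (1996) and Maass and Ruf (1999) related noise-free spiking networks to Turing machines and real-number machines, using response functions with linear or constant pieces. The averaging of input times by a spiking neuron appears in Maass (1997). Kwisthout and Donselaar (2020) study complexity in discrete time. Brette (2007) reduces event-driven simulation with exponential currents to polynomial root finding, and we use his substitution. Dou et al. (2026) bound discretization errors for noise-driven LIF networks. We know of no earlier completeness theorem for (1).

Several tools in our proofs come from elsewhere:

- Extracting multiplication from a Taylor term at a tiny scale is familiar from Miltzow and Schmiermann (2021). The identity whose failure supplies our term is the balancing property of means (Aumann 1935).
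- Lemma 14 uses the scaled Newton iteration for the sign function (Kenney and Laub 1992). A reduction of an oracle computation to one PosSLP instance also appears in arXiv:2612.22698, and we claim no novelty for that lemma.
- Combining Newton's method with separation bounds follows Tiwari (1992) and Allender et al. (2009). Our approximation of $e$ follows Brent (1976).
- Theorem 8 is a smoothed analysis in the sense of Spielman and Teng (2004). Its volume argument resembles those for maps with singularities (Katok and Strelcyn 1986). Maass and Orponen (1998) limit analog computation by noise at every step, while we perturb only once.

**Conclusion** Under the assumptions of Corollary 7, the power of continuous spike timing is exactly that of unit-cost arithmetic. Uniform excitatory feedforward networks already attain it. Under the assumptions of Corollary 9, an analog implementation has no superpolynomial advantage over randomized digital computation once its initial state is slightly uncertain, even if its dynamics are perfect.

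Our hardness result is not an unconditional time lower bound. We also leave open whether Theorem 6 extends to $\tau_m=\tau_s$, and whether Theorem 8 extends to $V_{ii}<-1$.

## References

Allender, E.; Bürgisser, P.; Kjeldgaard-Pedersen, J.; and Miltersen, P. B. 2009. On the complexity of numerical analysis. *SIAM J. Comput.*, 38.

Aumann, G. 1935. Aufbau von Mittelwerten mehrerer Argumente II. *Math. Ann.*, 111.

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition.

Borwein, J. M.; and Borwein, P. B. 1987. *Pi and the AGM*. Wiley.

Brent, R. P. 1976. Fast multiple-precision evaluation of elementary functions. *J. ACM*, 23.

Brette, R. 2007. Exact simulation of integrate-and-fire models with exponential currents. *Neural Comput.*, 19.

Bürgisser, P.; and Jindal, G. 2024. On the hardness of PosSLP. In *SODA*. arXiv:2307.08008.

Dou, X.; Chen, F.; Lin, K. K.; and Xiao, Z.-C. 2026. Numerical analysis for leaky-integrate-fire networks under Euler–Maruyama. arXiv:2603.10854.

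Fono, A.; Boche, H.; and Kutyniok, G. How to realize efficient Spiking Neural Networks?

Fono, A.; Wedlich, N.; Boche, H.; and Kutyniok, G. 2026. Complexity theory meets ordinary differential equations. arXiv:2604.09790.

Friedman, H. 1984. The computational complexity of maximization and integration. *Adv. Math.*, 53.

Katok, A.; and Strelcyn, J.-M. 1986. *Invariant Manifolds, Entropy and Billiards; Smooth Maps with Singularities*. Springer.

Kenney, C.; and Laub, A. J. 1992. On scaling Newton's method for polar decomposition and the matrix sign function. *SIAM J. Matrix Anal. Appl.*, 13.

Kwisthout, J.; and Donselaar, N. 2020. On the computational power and complexity of spiking neural networks. arXiv:2001.08439.

Maass, W. 1996. Lower bounds for the computational power of networks of spiking neurons. *Neural Comput.*, 8.

Maass, W. 1997. Fast sigmoidal networks via spiking neurons. *Neural Comput.*, 9.

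Maass, W.; and Orponen, P. 1998. On the effect of analog noise in discrete-time analog computations. *Neural Comput.*, 10.

Maass, W.; and Ruf, B. 1999. On computation with pulses. *Inf. Comput.*, 148.

Meiburg, A. 2026. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514.

Miltzow, T.; and Schmiermann, R. F. 2021. On classifying continuous constraint satisfaction problems. In *FOCS*.

Nesterenko, Yu.; and Waldschmidt, M. 1996. On the approximation of the values of exponential function and logarithm by algebraic numbers. *Mat. Zapiski*, 2. arXiv:math/0002047.

Spielman, D. A.; and Teng, S.-H. 2004. Smoothed analysis of algorithms. *J. ACM*, 51.

*The complete computational complexity of discounted robust Markov decision processes.* 2026. arXiv:2612.22698.

Tiwari, P. 1992. A problem that is easier to solve on the unit-cost algebraic RAM. *J. Complexity*, 8.

## A Proofs

### Proof of Theorem 4

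**Outline** A neuron receiving two nearby spikes computes a nonlinear mean of their times. Two ways of composing this mean differ by a fourth power, which yields multiplication. Subtraction is obtained by moving the reference spike. We make the remainder terms negligible by first shrinking all time differences.

**Definition and Notation** Implied constants in this proof depend only on the time constants and on $w$. Put $\sigma=\lambda+\mu$. Let $K$ be the subthreshold response to a spike of weight $1$ at time $0$. It vanishes for $t\le0$, and for $t>0$ it solves

$$K''+\sigma K'+\lambda\mu K=0,\qquad K(0)=0,\quad K'(0+)=\lambda. \tag{2}$$

It rises with positive derivative to a maximum $K_*$ and then decreases to $0$. Choose a rational $w>1/K_*$, and let $D$ be the first time with $wK(D)=1$. Then $K'(D)>0$. Taking $w$ close enough to $1/K_*$ ensures

$$we^{-\mu D}K_*<1. \tag{3}$$

**Auxiliary Results**

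**Lemma 10.** *For small $|d|$, a neuron at rest that receives weight $w/2$ at each of the times $\pm d$ fires exactly once, at time $D+\psi(d)$. The function $\psi$ is even and analytic, with*

$$\psi(d)=\psi_2d^2+\psi_4d^4+O(d^6),\qquad 3\psi_4+2\psi_2^3>0.$$

*Proof.* As $d\to0$, the potential without reset converges to $wK$ uniformly, and in $C^1$ near $D$. The first crossing is therefore the solution near $D$ of

$$\tfrac12K(D+\psi-d)+\tfrac12K(D+\psi+d)=K(D). \tag{4}$$

By the implicit function theorem, $\psi$ is analytic and even, and $\psi(0)=0$. After the reset, the potential is a translate of $K$ multiplied by the remaining current. That current tends to $we^{-\mu D}$, so (3) excludes a second spike.

Evaluate all derivatives at $D$. By (2),

$$\gamma:=-K''/K'=\sigma+\lambda\mu K/K'>\sigma,\qquad P:=(\gamma-\lambda)(\gamma-\mu)>0.$$

Differentiating (2) gives $K'''/K'=\gamma^2-P$ and $K''''/K'=(\gamma+\sigma)P-\gamma^3$. The coefficients of $d^2$ and $d^4$ in (4) give

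$$K'\psi_2+\tfrac12K''=0,\qquad K'\psi_4+\tfrac12K''\psi_2^2+\tfrac12K'''\psi_2+\tfrac1{24}K''''=0.$$

Hence $\psi_2=\gamma/2$ and $\psi_4=-\gamma^3/12+(5\gamma-\sigma)P/24$. It follows that $3\psi_4+2\psi_2^3=(5\gamma-\sigma)P/8>0$. □

From now on, subtract $jD$ from every spike time in layer $j$. Each neuron then computes

$$G(s,t)=\frac{s+t}2+\psi\Big(\frac{s-t}2\Big).$$

We have $G(t,t)=t$, so times can be copied to the next layer. Both partial derivatives equal $\frac12+O(|s-t|)$, so $G(s,t)$ lies between $s$ and $t$ when these are close. Fix a sufficiently small rational $\delta\in(0,\frac12]$. With inputs at $0$ and $\delta$, all shifted times remain in $[0,\delta]$, and every neuron fires exactly once. For now, we allow both synapses of a neuron to have the same source.

**Lemma 11.** *There is $\kappa>0$ such that, with $h=G(s,t)$,*

$$h-G\big(G(s,h),G(t,h)\big)=\kappa(s-t)^4+O(|s-t|^6).$$

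*Proof.* Since $G$ commutes with translations, take $s=d$ and $t=-d$, so that $h=\psi(d)$. The average and the half-difference of $G(d,h)$ and $G(-d,h)$ are, respectively,

$$\frac h2+\frac{\psi_2(d^2+h^2)}4+\frac{\psi_4d^4}{16}+O(d^6),\qquad \frac d2-\frac{\psi_2dh}2+O(d^5).$$

Applying $\psi$ to the second expression gives $\psi_2d^2/4-\psi_2^3d^4/2+\psi_4d^4/16+O(d^6)$. Add the first expression and subtract the sum from $h$. The result is $(3\psi_4+2\psi_2^3)d^4/8+O(d^6)$. Thus $\kappa=(3\psi_4+2\psi_2^3)/128$. □

**Lemma 12.** *Let $p_j,q_j$, for $1\le j\le2^k$, be times in an interval of length $\zeta\le\min(\delta,1/k)$. For a set $S$ of indices, let $z_S$ be the output of a complete binary tree of $G$-gates whose $j$-th leaf is $p_j$ if $j\in S$ and $q_j$ otherwise. Then*

$$z_S-z_\emptyset=2^{-k}\sum_{j\in S}(p_j-q_j)\big(1+O(k\zeta)\big).$$

*Proof.* If the leaves lie in the interval, so do all values in the tree. The derivative of the output with respect to a leaf is then a product of $k$ factors $\frac12(1+O(\zeta))$. Integrate along the segment between the two leaf vectors. □

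Say that a layer *stores $x=(x_0,x_1,\dots)$ at scale $\varepsilon>0$* if it contains a reference neuron firing at some time $r$ and designated neurons firing at the times $r+\varepsilon x_j$.

**Lemma 13.** *Let $F$ have $n$ coordinates, each of the form $x_0^2fg$, where $f$ is some $x_i$ or $x_i\pm x_j$ and $g$ is some $x_l$. Let $2^k\ge40n$. From $F$ one can construct $2k+3$ layers, with $O(n2^k)$ neurons in total, that have the following property. Suppose that the preceding layer stores $x$ at scale $\varepsilon$, where $\|x\|_\infty\le M$, $M\ge1$, and $2k\varepsilon M\le1$. Then the last layer stores*

$$F(x)+O(k\varepsilon M^5)\quad\text{at scale}\quad192\,\kappa\,2^{-5k}\varepsilon^4.$$

*Proof.* We use the polarization identity

$$192\,x_0^2fg=\sum_{\omega\in\{\pm1\}^3}\omega_1\omega_2\omega_3\,(x_0+\omega_1x_0+\omega_2f+\omega_3g)^4. \tag{5}$$

Over all coordinates, it involves $8n$ linear forms $\ell$, each a sum of at most five terms $\pm x_j$. All times below lie in one interval of length at most $2\varepsilon M$.

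Give each term its own leaf in Lemma 12. Use the pair $(r+\varepsilon x_j,r)$ for $+x_j$, the reversed pair for $-x_j$, and equal times at unused leaves. Build one tree for each $\ell$, with $S$ the set of its terms, and one tree for $S=\emptyset$. With $\varepsilon_1=2^{-k}\varepsilon$, their outputs satisfy

$$z_\ell-z_\emptyset=\varepsilon_1\big(\ell(x)+O(k\varepsilon M^2)\big).$$

Next apply Lemma 11 to each pair $z_\ell,z_\emptyset$. Three layers produce times $p_\ell,q_\ell$ with

$$p_\ell-q_\ell=\kappa\varepsilon_1^4\big(\ell(x)^4+O(k\varepsilon M^5)\big).$$

Finally, apply Lemma 12 to these pairs, reversing those whose sign in (5) is negative. For each coordinate of $F$, let $S$ consist of its eight pairs. The tree for $S=\emptyset$ is the new reference. The claim follows from (5). □

**Lemma 14.** *Every language in $\mathrm P^{\mathrm{PosSLP}}$ has a polynomial-time many-one reduction to PosSLP that produces only programs with nonzero value.*

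*Proof.* Unfold the computation on a given word into a Boolean circuit with oracle gates. Express Boolean operations by $1-a$ and $ab$. For each query, a Boolean subcircuit computes selector bits $c_{i,j,l,\circ}$ that describe the queried program, padded to a fixed length. Its values are

$$v_i=\sum_{j,l<i}\ \sum_{\circ\in\{+,-,\times\}}c_{i,j,l,\circ}\,(v_j\circ v_l).$$

We obtain an integer circuit with polynomially many gates, say $s$, of the types $+,-,\times$ and $v\mapsto\mathbf 1_{v>0}$. All its values have modulus at most $H=H_s$, where $H_j=2^{2^j}$.

We replace each test gate by a rational function. Suppose that $\tilde v$ is within $1/4$ of the true integer argument $v$. Then $z=4\tilde v-2$ satisfies $1\le|z|\le H_{s+2}$, and $z>0$ exactly when $v>0$. The map

$$z\mapsto\tfrac12\big(z/H_{j-1}+H_{j-1}/z\big)$$

preserves signs and sends $\{1\le|z|\le H_j\}$ into $\{1\le|z|\le H_{j-1}\}$. After $s+2$ such steps, $1\le|z|\le2$. Each further step $z\mapsto(z+1/z)/2$ replaces $|z|-1$ by at most half its square. After $O(s)$ steps, $(1+z)/2$ is within $(3H)^{-s}/4$ of $\mathbf 1_{v>0}$.

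An arithmetic gate multiplies the largest error by at most $3H$. By induction, all errors stay at most $1/4$. Twice the output minus $1$ is thus nonzero, and it is positive exactly for accepted words. Track numerators and denominators separately, and output the product of the final two. □

**Proof of Theorem 4** By Lemma 14, it suffices to determine the sign of the value $v_s\ne0$ of a program $v_0=1,v_1,\dots,v_s$. All its values are bounded in modulus by $H=2^{2^s}$.

The inputs store $x_0=1$ at scale $\delta$. Apply Lemma 13 with $F(x)=x_0^4$ and $k=6$. If $\delta$ is small enough, this turns any gap $\varepsilon\in(0,\delta]$ between the two spikes into a gap in $(0,\varepsilon^2]$. Take the new gap as the scale. After $j$ repetitions, the network stores exactly $1$ at a scale $0<\varepsilon\le2^{-2^j}$.

Now apply Lemma 13 another $s$ times, with $k=\lceil\log_2(40(s+1))\rceil$. Stage $t$ retains the previous coordinates by the forms $x_0^3x_i$. It appends $x_0^3(x_i\pm x_l)$ or $x_0^2x_ix_l$, according to the $t$-th instruction. Without errors it would store $(v_0,\dots,v_t)$. Let $\xi_t$ be the actual error in the maximum norm, so that $\xi_0=0$.

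The scales do not increase. On $\|x\|_\infty\le2H$, the stage maps have Lipschitz constant $O(H^3)$. As long as $\xi_t\le1$ and $4k\varepsilon H\leq1$, we therefore have

$$\xi_{t+1}\le CH^3\xi_t+Ck\varepsilon H^5.$$

This gives $\xi_t\le k\varepsilon(C'H)^{3s+5}$ for $t\le s$. Choosing $j=2s+O(1)$ makes this bound smaller than $1/2$ and justifies both conditions.

Let $a$ be the final reference neuron and $b$ the neuron storing the last coordinate. Then $a$ fires first if $v_s>0$, and $b$ fires first if $v_s<0$. The network has $O(s^3)$ neurons. Duplicating every neuron and input channel allows the two sources of each neuron to be chosen distinct, without changing any spike time. □

For Remark 5, let $t_a,t_b$ be the actual output times. We may assume $|t_a-t_b|\leq\delta<D$. Add a neuron that receives weight $w$ from $b$ and hence fires at $t_b+D$. Add an output neuron that receives $w$ from $a$ and $-w$ from this new neuron. If $t_a<t_b$, it fires at $t_a+D$. Otherwise the inhibition arrives during $(t_a,t_a+D)$ and leaves its current negative forever, so it never fires.

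### Proof of Theorem 6

**Outline** We express the run by arithmetic operations, the number $e$, and inverses of certain monotone polynomials. Such expressions are either zero or no smaller than doubly exponentially small. They can be approximated to that accuracy with polynomially many arithmetic operations, which decides their signs.

**Definition and Notation** An *extended program* has rational constants, the constant $e$, the operations $+,-,\times,\div$ with nonzero divisors, and instructions $v\mapsto h^{-1}(\max(v,0))$. Here $h:[0,\infty)\to[0,\infty)$ is either $x^q$ or

$$h_{p,q}(x)=\frac{(1+x)^q-1}{q}-\frac{(1+x)^p-1}{p},\qquad p<q,$$

with positive integers $p,q$ written in binary. The coefficient of $x^j$ in $h_{p,q}$ is $\frac1j\big[\binom{q-1}{j-1}-\binom{p-1}{j-1}\big]\ge0$. Each $h$ is thus an increasing bijection with nonnegative coefficients. Repeated squaring evaluates $h$ and $h'$ in $O(1+\log q)$ operations.

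A *formula* is an existential formula over the reals whose polynomials have degree at most two and binary integer coefficients, and in which $e$ may occur as a parameter. With auxiliary variables, each instruction is described by a formula of polynomial length.

**Auxiliary Results** We use three published facts.

- **(F1)** Consider an existential formula of length $s$ with two free variables and integer polynomials of degree at most two. It is equivalent to a quantifier-free formula whose integer polynomials have degrees and coefficient bit lengths at most $2^{\operatorname{poly}(s)}$ (Basu, Pollack, and Roy 2006, Theorem 14.16).
- **(F2)** Let $0\ne f\in\mathbb Z[X]$ have degree at most $d$, with $d\geq1$. If the absolute values of its coefficients sum to at most $L$, with $L\ge3$, then $|f(e)|\ge\exp(-1.3\cdot10^5d^2(\log L+d))$ (Nesterenko and Waldschmidt 1996, Theorem 4).
- **(F3)** The reciprocal $M(x)$ of the arithmetic-geometric mean of $1$ and $x$ satisfies $M(x)=\frac2\pi\log(4/x)+O(x)$ as $x\downarrow0$ (Borwein and Borwein 1987, Theorems 1.1 and 7.2).

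**Lemma 15.** *If $v\ne0$ is a boundary point of a subset of $\mathbb R$ defined by a formula of length $s$, then $2^{-2^{\operatorname{poly}(s)}}\le|v|\le2^{2^{\operatorname{poly}(s)}}$.*

*Proof.* Replace $e$ by a free variable $X$ and apply (F1). Some nonzero polynomial $\sum_jf_j(X)Y^j$ in the resulting formula vanishes at $(e,v)$, since otherwise all signs would be constant near $v$. By (F1) and (F2), every nonzero $f_j$ has $|f_j(e)|$ between bounds of the stated form. Apply Cauchy's root bound to $\sum_j f_j(e)Y^j$ and to its reversal. □

**Lemma 16.** *The sign of the value of an extended program can be computed in polynomial time with a PosSLP oracle.*

*Proof.* Each value of the program forms a singleton defined by a formula. By Lemma 15, for a polynomially bounded $k$ and $\Gamma=2^{2^k}$, every value is zero or has modulus in $[4/\Gamma,\Gamma/4]$. It suffices to approximate the last value within $1/\Gamma$. We do this for any such $k$, using a number of rational operations and comparisons polynomial in $k$ and the program length.

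*Stability.* An *$\eta$-evaluation* executes the instructions without dividing by zero and may change each result by at most $\eta$. Let $S$ be the set of $\eta\geq0$ for which some $\eta$-evaluation of an initial segment ends at distance at least $1/\Gamma$ from the true value. Since $\Gamma$ is obtained by repeated squaring, $S$ is defined by a formula of polynomial length.

The set $S$ contains $1$. Every instruction is continuous at its true arguments, so $\inf S>0$. Lemma 15 gives a polynomially bounded $m\ge k$ such that $\eta=2^{-2^m}<\inf S$. For this $\eta$, all $\eta$-evaluations stay within $1/\Gamma$ of the true values. In particular, they never encounter a zero divisor, and all their values have modulus at most $1/\eta$. Rational arithmetic is exact, so it remains to approximate inverses and $e$ within $\eta$.

*Inverses.* Let $h(x_*)=\rho$, where $\rho\geq0$ is the available rational argument and $x_*\le1/\eta$. If $h(\eta)\ge\rho$, return $0$. Otherwise, binary search over integers $|j|\le2^m$ finds $j$ with $2^j<x_*\le2^{j+1}$. Each power costs $O(m)$ operations. Then $O(1+\log q)$ bisections give $x_0\in[x_*,(1+\frac1{2q})x_*]$, where $q=\deg h$.

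The coefficients of $h$ are nonnegative, so $h''$ is nonnegative and nondecreasing, and $xh''(x)\le qh'(x)$. Newton's iterates therefore satisfy

$$0\le x_{i+1}-x_*\le\frac{h''(x_i)}{2h'(x_i)}(x_i-x_*)^2\le\frac{q}{2x_*}(x_i-x_*)^2.$$

Thus $r_i=q(x_i-x_*)/x_*$ obeys $r_0\le\frac12$ and $r_{i+1}\le r_i^2$. After $m+1$ steps the error is at most $x_*\eta^2\le\eta$. This proves the approximation claim for programs without $e$.

*The constant $e$.* Put $\theta=\eta^2$. By (F3), uniformly for $y\in[2,3]$,

$$\theta\,\frac{M(\theta^3/y)-M(\theta^3)}{M(\theta^3/(1+\theta))-M(\theta^3)}=\log y+O(\theta). \tag{6}$$

This remains true if each value of $M$ has relative error at most $\theta^4$. That accuracy takes $O(m)$ steps of the arithmetic-geometric iteration. Indeed, the limit lies between the two iterates, and their ratio $r\leq1$ is updated to $r'=2\sqrt r/(1+r)$, which satisfies $r'\ge\sqrt r$ and $1-r'\le(1-r)^2$.

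On $[2,3]$ we have $|y(2-\log y)-e|\le|y-e|^2/4$. Start at $5/2$ and iterate $y\mapsto y(2-\log y)$ for $O(m)$ steps, using (6) for the logarithm. This is an extended program without $e$, of length polynomial in $m$, whose value is $e+O(\theta)$. We may take $m$ large enough that this error is below $\eta/2$. Approximate the program within $\eta/2$ by the case already proved. □

**Proof of Theorem 6** Choose a positive integer $\nu$ of polynomial bit length such that all $\nu\lambda_i$ and $\nu\mu_i$ are integers. An *event* is a firing time or an input time. We maintain an extended program for $e^{-t/\nu}$ and $y(t)$ at the current event $t$, starting at $t=0$. For rational $t$, the number $e^{-t/\nu}$ has a short program: take a root of $1/e$ and then a power.

Suppose that a neuron has state $(u,I)$, with $u<1$. After a further time $\tau$ without events, put $z=e^{-\tau/\nu}$. Its current is then $Iz^{\nu\mu}$, and its potential is

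$$uz^{\nu\lambda}+\frac{\lambda I}{\mu-\lambda}\big(z^{\nu\lambda}-z^{\nu\mu}\big)=:f(z)=\alpha z^p-\beta z^q,\qquad p<q. \tag{7}$$

We seek the largest $z\in(0,1)$ with $f(z)=1$, knowing that $f(1)<1$.

If $\beta\le0$, then $f(z)\le z^pf(1)<1$. If $\alpha\le0<\beta$, then $f(z)<0$. In the remaining case $\alpha,\beta>0$, the function $f$ increases up to

$$z_*=\big(p\alpha/(q\beta)\big)^{1/(q-p)}$$

and decreases afterwards. A solution then exists exactly when $z_*<1$ and $f(z_*)\ge1$. Direct substitution gives $f(z_*)-f(z_*(1+x))=p\alpha z_*^p\,h_{p,q}(x)$. The desired solution is therefore

$$z=z_*\left(1+h_{p,q}^{-1}\Big(\frac{f(z_*)-1}{p\alpha z_*^p}\Big)\right).$$

This includes the tangential case $f(z_*)=1$.

Lemma 16 decides all these cases. It also compares the candidates of all neurons with each other and with the value of $z$ at the next input time. The largest candidate gives the next event, and all ties are detected. Update the state by (7), and apply the resets and weights. If there is no candidate, no further spike occurs.

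Each event adds polynomially many instructions in $|\mathcal N|$, and at most $B+|\mathcal N|$ events are needed. The whole procedure thus takes polynomial time with the oracle. Finally, Lemma 15 applied to $e^{-t/\nu}$ bounds each event time by $2^{\operatorname{poly}(|\mathcal N|+B)}$. Bisection, comparing $e^{-t/\nu}$ with $e^{-r/\nu}$ for dyadic $r$, finds $t$ within $2^{-n}$. □

### Proof of Theorem 8

**Outline** Spikes never contract volume in state space, and the leak contracts it only exponentially in time. A random run therefore cannot concentrate near tangential or simultaneous threshold crossings. Away from these, polynomially many bits suffice.

**Definition and Notation** Put $\ell=|\mathcal N|+B+T+R$. Let $\mathcal T$ consist of $0$, $T$, and the input times in $[0,T]$, and let $m=|\mathcal T|$. An *event* is now a firing time or an element of $\mathcal T$. Let $t^*$ be the smaller of $T$ and the time of the $B$-th spike.

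Between events, (1) reads $y'=Ay$, and $\|e^{At}\|_\infty\le1$ for $t\ge0$. A spike of neuron $j$ adds a fixed vector $J_j$, with entry $-1$ at $u_j$ and entries $V_{ij}$ at the currents. Hence some computable $Q=2^{\operatorname{poly}(\ell)}\geq2$ bounds $T$, all time constants, and all coordinates of $y$ and $Ay$ before $t^*$.

For $0<\eta<1/(4Q)$, call a run *$\eta$-regular* if the following hold whenever $t\le t^*$ and $u_i(t-)\ge1-\eta$:

$$t\notin\mathcal T,\qquad u_j(t-)<1-\eta\ \text{ for all }j\ne i,\qquad|I_i(t-)-1|>2\eta. \tag{8}$$

For $t\in[0,T]\setminus\mathcal T$, let $E_t$ be the set of initial states whose runs satisfy three conditions on $[0,t]$:

- There are at most $B$ spikes.
- They occur at distinct times outside $\mathcal T\cup\{t\}$.
- Each firing neuron has current greater than $1$ just before its spike, so that it crosses the threshold with positive slope.

By the implicit function theorem, $E_t$ is open and $\Phi_t:y_0\mapsto y(t)$ is smooth on it.

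**Auxiliary Results**

**Lemma 17.** *For every Borel set $Z\subseteq\mathbb R^{2N}$,*

$$\operatorname{vol}\big(E_t\cap\Phi_t^{-1}(Z)\big)\le e^{2NT}(N+2)^{B+m}\operatorname{vol}(Z).$$

*Proof.* Consider a time interval $[t_1,t_2]$ whose only event is a spike of neuron $j$ at time $\tau=\tau(y)$. The state evolves by

$$y\mapsto e^{A(t_2-t_1)}y+e^{A(t_2-\tau(y))}J_j.$$

Let $c$ be the coordinate vector of $u_j$, and let $y^-$ be the state just before the spike. Differentiating $c^\top e^{A(\tau-t_1)}y=1$ shows that the derivative of this map is

$$e^{A(t_2-\tau)}\left(\mathrm{Id}+\frac{AJ_jc^\top}{c^\top Ay^-}\right)e^{A(\tau-t_1)}.$$

The middle factor has determinant

$$1+\frac{c^\top AJ_j}{c^\top Ay^-}=1+\frac{1+V_{jj}}{I_j(\tau-)-1}\ge1.$$

Input spikes are translations at fixed times. Hence $\det D\Phi_t\ge e^{t\operatorname{tr}A}\ge e^{-2NT}$.

Next label each event before $t$ by the neuron that fires, or as an element of $\mathcal T$. There are at most $(N+2)^{B+m}$ label sequences. We claim that the sequence and $y(t)$ determine $y_0$.

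Trace the run backwards. The times in $\mathcal T$ are known. If the preceding event is a spike of $j$, its time is a zero of the backward continuation of $u_j$. This function solves a second-order linear equation with real characteristic roots. It is not identically zero, because the current just after the spike exceeds $1+V_{jj}\ge0$. It therefore has at most one zero, which determines the event time and the preceding state.

Thus $\Phi_t$ is at most $(N+2)^{B+m}$-to-one on $E_t$. The area formula gives the result. □

**Lemma 18.** *The run fails to be $\eta$-regular with probability at most $\eta\,2^{\operatorname{poly}(\ell)}$.*

*Proof.* If (8) is not violated at an event, all potentials are below $1-\eta$ just after it. Between events, violation is a closed condition. An irregular run therefore has a first violation, say at time $v$ by neuron $i$. Put $\eta'=(Q+2)\eta$. Since $Q\eta<1-\eta$, neuron $i$ did not fire in $[v-\eta,v)$. Its potential was at least $1-\eta'$ throughout the nonnegative part of this interval.

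If $v<\eta$, some initial potential is thus within $\eta'$ of $1$. This has probability at most $2^RN\eta'(2Q)^{2N}$.

Suppose that $v\ge\eta$. Let $Z$ be the set of $(t,y)\in[0,T]\times[-Q,Q]^{2N}$ for which some $i$ satisfies $|u_i-1|\le\eta'$ and at least one of

$$\operatorname{dist}(t,\mathcal T)\le\eta',\qquad|u_j-1|\le\eta'\ \text{ for some }j\ne i,\qquad|I_i-1|\le\eta'.$$

Each alternative restricts two coordinates in total, so $\operatorname{vol}(Z)\le N(N+m)(2\eta')^2(2Q)^{2N}$.

Take any $t\in[v-\eta,v)$ that is not an event. Then $y_0\in E_t$, because there was no earlier violation. We claim that $(t,y(t))\in Z$. If $[t,v]$ meets $\mathcal T$, the first alternative holds. If another neuron fires in $(t,v)$ or has potential at least $1-\eta$ just before $v$, the second holds. Otherwise $(t,v)$ contains no event and $|I_i(v-)-1|\le2\eta$, so the third holds.

Integrating over $t$ and applying Lemma 17 to the slices of $Z$ gives

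$$\eta\Pr[\eta\le v\le t^*]\le\int_0^T\Pr\big[y_0\in E_t,\ (t,y(t))\in Z\big]\,dt\le2^Re^{2NT}(N+2)^{B+m}\operatorname{vol}(Z).$$

The right side is at most $\eta^22^{\operatorname{poly}(\ell)}$. □

**Lemma 19.** *Let $\eta$ be a given power of two. For an $\eta$-regular run, the output of Theorem 8 can be computed in time polynomial in $\ell+n+\log(1/\eta)$.*

*Proof.* Suppose that we know the order of the events up to an event $t<t^*$, and that we know $t$ and $y(t)$ within $\xi\le\eta/(100Q)$. Let $t'$ be the next element of $\mathcal T$. Let $U(\tau)$ be the largest potential attained by any neuron during time $\tau$ of the linear evolution from $y(t)$, ignoring further events.

The function $U$ is nondecreasing and $Q$-Lipschitz. It can be evaluated within $2\xi$ in time polynomial in $\ell+\log(1/\xi)$. Indeed, replacing $y(t)$ by its rational approximation changes $U$ by at most $\xi$. Each nonzero potential then has at most one critical point, which is rational or a rational multiple of the logarithm of a rational. It suffices to evaluate there and at the endpoints.

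Just after $t$, all potentials are below $1-\eta$. By (8), a potential in $[1-\eta,1]$ has $|u_i'|\geq\eta/Q$. Once it enters this range, it therefore rises with slope at least $\eta/Q$ until the next event. If no spike occurs in $(t,t']$, the first condition in (8) now gives $U(t'-t)<1-\eta$. If a spike occurs, then $U(t'-t)\ge1$. Our accuracy distinguishes these cases. In the first case, advance to $t'$.

In the second case, let the next spike be that of neuron $j$ at time $t+\tau_*$. Bisection towards the level $1-5\xi$ finds $\tau$ with $1-9\xi\le U(\tau)<1$. Hence $\tau<\tau_*$. By the second condition in (8), only $j$ enters $[1-\eta,1]$ before this spike. Its potential at $t+\tau$ therefore equals $U(\tau)$, and all other potentials are below $1-\eta$. This identifies $j$ and gives

$$0<\tau_*-\tau\le9Q\xi/\eta.$$

Advance by $\tau$, add $J_j$, and round.

In both cases, the new time and state have error at most $11Q^2\xi/\eta$. There are at most $B+m$ events, so an initial accuracy of

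$$2^{-n}\,\frac{\eta}{100Q}\Big(\frac{\eta}{11Q^2}\Big)^{B+m}$$

suffices. This requires polynomially many bits. □

**Proof of Theorem 8** By Lemma 18, we can choose $\eta=2^{-\operatorname{poly}(\ell)}$ so that the run is $\eta$-regular with probability at least $1-2^{-R}$. Apply Lemma 19, stopping the algorithm if it exceeds its time bound. □

**Proof of Corollary 9** For the first claim, take $y_0$ uniform on a bounded box of initial states. For a large integer $R_0$, apply Theorem 8 with $R=R_0+B+T$. The probability of failure for any pair $B,T$ is at most $\sum_{B,T\ge1}2^{-R_0-B-T}=2^{-R_0}$. Almost every $y_0$ in the box thus admits an $R_0$ that works for all $B,T,n$. Countably many boxes cover all initial states.

For the second claim, supply the digits of $y_0$ by coin flips and apply Theorem 8 with $R=\max(2Nk,4)$. The total error probability is at most $1/4+1/16<1/3$. □
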